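# DICTIONARY IDENTIFIABILITY FROM FEW HEAVY-TAILED TRAINING SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which coefficient distributions allow a basis $\mathbf\Phi$ of $\mathbb R^K$ to be identified by $\ell^1$ minimisation from few training samples $Y=\mathbf\Phi X$. The entries of $X$ vanish independently with probability $p$ and have random signs. For i.i.d. magnitudes we give a necessary and sufficient condition for local identifiability from $O(K)$ samples. Finite variance is enough, whereas Cauchy coefficients need more than exponentially many samples.

We then show that rescaling the samples removes this obstruction. For an orthonormal basis, $O(p^{-2}K\log K)$ normalised samples suffice for every exchangeable law of the magnitudes, and this order is optimal. For an arbitrary basis and adversarial magnitudes, an affine invariant rescaling costs only a further polylogarithmic factor in the dimension and the dynamic range. In all these results identification is global once $p>\sqrt2-1$, and greedy deflation then recovers every orthonormal basis. The constant $\sqrt2-1$ cannot be lowered. It comes from a new sharp Khinchin inequality.

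## 1. INTRODUCTION

Whether Basis Pursuit recovers a sparse vector depends only on the support and the signs of that vector. A standard model in sparse recovery therefore draws these at random and leaves the magnitudes free [5]. In dictionary learning the unknown dictionary couples all the training signals, and the magnitudes start to matter. This is awkward, since sparse models are typically applied to data whose coefficients are spread over many scales.

Gribonval and Schnass [9] argued that an orthonormal basis is a local minimum of the $\ell^1$ criterion for a number of samples essentially linear in the dimension, even if only a small proportion of the coefficients vanish. They assumed subgaussian coefficients. The first problem they left open is to find the distributions for which such an analysis is valid, a question they linked to random projections of the cube. Their last one concerns greedy methods such as deflation [7].

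Local identifiability has since been established for oblique bases [10, 22], for overcomplete dictionaries [8] and in the presence of noise [11]. Global results exist for very sparse coefficients [17, 1] and for Bernoulli–Gaussian coefficients [18, 3]. Hu and Huang [14] identify any basis from $O(K\log K)$ Bernoulli–Gaussian samples by a volume criterion. Wang, Wu and Yu [21] prove uniqueness of the sharp local minimum, and show by example that it need not be global. As far as we know, the finite sample guarantees for $\ell^1$ criteria all assume light tails or bounded coefficients. Heavy tails have been treated in Independent Component Analysis [2], with independent sources, polynomially many samples and approximate recovery.

In this article we settle the first problem of [9] for symmetric distributions, by characterising the laws that give a linear sample size. We then show that after a rescaling of the training signals neither moments nor independence of the magnitudes are needed. The same analysis gives global identifiability and the correctness of deflation, down to the best possible proportion of zeros. We first describe the criteria and two deterministic conditions on $X$, then state the results and discuss their sharpness. All proofs are in the appendix.

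## 2. LEARNING A BASIS VIA $\ell^1$-MINIMISATION

Let $K\ge2$, let $\mathbf\Phi$ be an invertible $K\times K$ matrix with columns (atoms) $\varphi_k$, and let $y^n=\mathbf\Phi x^n$, $1\le n\le N$, be the columns of $Y=\mathbf\Phi X$. We write $\|X\|_1=\sum|x_{kn}|$. The criterion of [9] is

$$\min_{\mathbf\Psi}\|\mathbf\Psi^{-1}Y\|_1\quad\text{over all bases }\mathbf\Psi\text{ with unit columns}.\tag{1}$$

We use it when $\mathbf\Phi$ is orthonormal. The competitors $\mathbf\Psi$ may be oblique. For a general $\mathbf\Phi$ we use the volume criterion of [14], in the form

$$\min_{\mathbf\Psi}\|\mathbf\Psi^{-1}Y\|_1\quad\text{such that }|\det\mathbf\Psi|=1.\tag{2}$$

*Deflation* is the greedy counterpart of (1). For $i=1,\dots,K$ it picks a unit vector $\psi_i$ which minimises $\|Y^T\psi\|_1$ among those orthogonal to $\psi_1,\dots,\psi_{i-1}$.

Replacing $y^n$ by $\omega_ny^n$, with $\omega_n>0$, rescales the columns of $X$ and leaves the dictionary unchanged. Zero samples are left alone and omitted from all sums. Besides the raw data we consider two choices of weights.

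* *Normalisation* takes $\omega_n=1/\|y^n\|_2$.
* *Lewis scaling* with parameter $0<\delta<1$ takes $\omega_n=\langle y^n,S^{-1}y^n\rangle^{-(1-\delta)/2}$, where $S$ is the positive definite solution of

$$S=\mathcal F(S):=\sum_n\frac{y^n(y^n)^T}{\langle y^n,S^{-1}y^n\rangle^{1-\delta}}.\tag{3}$$

Equation (3) defines the $\ell^{2\delta}$ Lewis position, and it is solved by iteration as in Cohen and Peng [6]. If $Y$ has rank $K$, the map $\mathcal F$ is order preserving and homogeneous of degree $1-\delta$. It is therefore a $(1-\delta)$-contraction for the complete metric
$$d(S,S')=\min\{t:e^{-t}S\preceq S'\preceq e^tS\}.$$
So $S$ exists and is unique. The weights do not change if $Y$ is multiplied on the left by an invertible matrix.

## 3. LOCAL AND GLOBAL IDENTIFIABILITY CONDITIONS

For $1\le k\le K$ put $h_{kn}(t)=\operatorname{sign}(x_{kn})\,t$ if $x_{kn}\neq0$, and $h_{kn}(t)=|t|$ otherwise. Put $h_{0n}(t)=|t|$, and define
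$$D_k(a)=\sum_nh_{kn}(\langle a,x^n\rangle),\qquad 0\le k\le K.$$
Thus $D_0(a)=\|X^Ta\|_1$, and $m_k:=D_0(e_k)$ is the $\ell^1$ norm of the $k$-th row. If $b_k=0$, then

$$D_0(te_k+b)\ge t\,m_k+D_k(b),\tag{4}$$

with equality for $t=1$ and small $b$. With $\circ$ denoting the entrywise product, our two conditions are:

* **(L)** $D_k(b)>0$ for all $k\ge1$ and all $b\ne0$ with $b_k=0$.
* **(G)** $D_0(a)>\|m\circ a\|_2$ for all $a$ with at least two nonzero entries.

Up to a rank requirement, (L) is the dual form of the condition in [9]. Condition (G) is a version of the "sufficiently scattered" condition of [14]. Both are invariant under positive rescaling of the rows of $X$. The next statement is essentially due to these authors.

**Theorem 3.1** *(a) Let $\mathbf\Phi$ be orthonormal. Under (L) it is a strict local minimum of (1). If $D_k(b)<0$ for some $k\ge1$ and some $b$ with $b_k=0$, it is not a local minimum.*

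*(b) Under (G), every global minimiser of (2) equals $\mathbf\Phi$ up to the order and scaling of the atoms. If $\mathbf\Phi$ is orthonormal, the same holds for every global minimiser of (1) and for the output of deflation.*

## 4. RANDOM SIGNS AND ZEROS, GENERAL MAGNITUDES

### 4.1 The model

We take $x_{kn}=\xi_{kn}w_{kn}$. The $\xi_{kn}$ are i.i.d., equal to $0$ with probability $p\in(0,1)$ and to $\pm1$ with probability $\theta/2$ each, where $\theta=1-p$. The matrix $W$ of magnitudes $w_{kn}>0$ is independent of them. We write $\xi$ for a generic column of $(\xi_{kn})$ and set
$$p_*=\sqrt2-1.$$

### 4.2 Results

We start with the raw data. Fix $p$, let the $w_{kn}$ be i.i.d. copies of a fixed variable $w$, and let $K\to\infty$ with $N\ge K$. We say that *identification succeeds* if an orthonormal $\mathbf\Phi$ is a local minimum of (1) with probability tending to one. Put $V(t)=\mathbb E\min(w^2,t^2)$.

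**Theorem 4.1** *(i) There is a constant $\kappa$ such that identification succeeds with $N=\lceil\kappa K\rceil$ if and only if*

$$\lim_{t\to\infty}t^2\,\mathbb P(w>t)=0\qquad\text{and}\qquad\sup_{T\ge1}\ \mathbb E\left[\frac{w^2\,1_{\{w\le T\}}}{V(T/w)}\right]<\infty.\tag{5}$$

*(ii) Suppose $\mathbb P(w>t)\asymp t^{-\alpha}$ as $t\to\infty$. For $1<\alpha<2$, identification succeeds if and only if $N/K^{1/(\alpha-1)}\to\infty$. For $\alpha=1$ it requires $(\log N)/K\to\infty$. For $\alpha<1$ it never succeeds.*

*Under the sufficient conditions in (i) and (ii), with $\kappa$ large enough in (i), condition (L) holds with probability tending to one. So does (G) if $p>p_*$.*

In the next two theorems $c$ and $C$ are absolute constants. Each covers two cases: condition (L) with $\gamma=p$, and, if $p>p_*$, condition (G) with $\gamma=p-p_*$. The conditions refer to the rescaled coefficient matrix.

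**Theorem 4.2** *Let $\mathbf\Phi$ be orthonormal, let the columns of $W$ be independent, and put*
$$\lambda=\min_k\sum_n\mathbb E\,\frac{x_{kn}^2}{\|x^n\|_2^2}.$$
*After normalisation the condition fails with probability at most $CK^2e^{-c\gamma^2\lambda}$. In particular, if $\theta K\ge1$ and each column of $W$ has an exchangeable law, then*
$$N\ge C\gamma^{-2}K\log K$$
*samples give a failure probability of at most $1/K$.*

**Theorem 4.3** *Let $\mathbf\Phi$ be any basis and let $\theta K\ge1$. Let $W$ be any fixed matrix in which two entries of the same row differ by a factor of at most $R$. After Lewis scaling with $\delta\le\min\{1/2,1/\log(KR^4)\}$, the condition fails with probability at most*
$$CK^2\exp(-c\gamma^2\delta^2N/K).$$
*For the largest such $\delta$, it thus suffices that $N\ge C\gamma^{-2}K\log K\,\log^2(KR)$.*

### 4.3 Geometric picture

The function $D_0$ is the support function of the projected cube $X[-1,1]^N$. This body has bounding box $\prod_k[-m_k,m_k]$. Condition (G) says that it contains the ellipsoid inscribed in that box, and that the boundaries meet only on the axes. The Kashin-type inclusion used in [9] can lose a constant factor, but this one cannot. On average it reduces to the following inequality.

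**Theorem 4.4** *The inequality $\mathbb E|\langle a,\xi\rangle|\ge\theta\|a\|_2$ holds for all $a\in\mathbb R^K$ if and only if $p\ge p_*$. If $p\ge p_*$ and $\max_ja_j^2\le\frac34\|a\|_2^2$, the right side can be multiplied by $1+(p-p_*)/8$.*

Havrilla and Tkocz [13] proved the inequality for $p\ge1/2$. Our proof uses Haagerup's integral method [12] and the comparison of distribution functions of Nazarov and Podkorytov [16].

### 4.4 Outline of the proofs

With heavy tails the projected cube can be far from round, so we compare it with a body adapted to the coefficients. Call a norm $f$ *admissible* if
$$f(a)=\int\mathbb E|\langle a,v\circ\xi\rangle|\,d\nu(v)$$
for some measure $\nu$ on $[0,\infty)^K$. Call a coefficient matrix *$\eta$-regular* if, for some admissible $f$, all $a$, all $k\ge1$ and all $b$ with $b_k=0$,

$$|D_0(a)-f(a)|\le\eta f(a)\qquad\text{and}\qquad D_k(b)\ge(p-\eta)f(b).\tag{6}$$

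We prove the following.

**P1** An $\eta$-regular matrix satisfies (L) if $\eta<p$. It satisfies (G) if $p>p_*$ and $\eta\le(p-p_*)/40$.

**P2** Let $W$ have independent columns and let $0<\eta\le1$. Let $z^n=\beta x^n/\|x^n\|_2^{s}$, with $0<s\le1$ and a constant $\beta>0$ such that always $\|z^n\|_2\le1$. Put $\lambda=\min_k\sum_n\mathbb Ez_{kn}^2$. Then $(z_{kn})$ is $\eta$-regular except with probability $2K(K+1)e^{-\lambda\eta^2/128}$.

**P3** The Lewis weights are close to weights of the type in **P2**, after a deterministic rescaling of the rows.

Theorem 4.1 also needs a description of the dual norm $f^*$ in terms of $V$. This is where (5) comes from.

## 5. QUALITATIVE BEHAVIOUR AND SHARPNESS

Every law of finite variance satisfies (5), because $V(T/w)\ge V(1)$ for $w\le T$. Some laws of infinite variance do too. For $\mathbb P(w>t)\asymp t^{-2}(\log t)^{-1/2}$ and $T=2^J$, the expectation in (5) is at most a multiple of $\sum_{i=1}^Ji^{-1/2}(J-i+1)^{-1/2}$, which is bounded.

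For Pareto magnitudes of index $\alpha$ we have $R\le(KN)^{2/\alpha}$ with high probability. At fixed $p$ and $\alpha$ the sample sizes compare as follows.

| Index | Raw data | Normalised | Lewis scaling, any basis |
|---|---|---|---|
| $\alpha>2$ | $O(K)$ | $O(K\log K)$ | $O(K\log^3K)$ |
| $1<\alpha<2$ | $\gg K^{1/(\alpha-1)}$ | $O(K\log K)$ | $O(K\log^3K)$ |
| $\alpha=1$ | superexponential | $O(K\log K)$ | $O(K\log^3K)$ |
| $\alpha<1$ | none suffices | $O(K\log K)$ | $O(K\log^3K)$ |

The next result shows that neither the sample size for (L) in Theorem 4.2 nor the constant $p_*$ can be improved. It also shows that every method needs some lower bound on $p$.

**Proposition 5.1** *Let $\mathbf\Phi$ be orthonormal.*

*(a) For each $p_0<1$ there is $c>0$ with the following property. If $p\le p_0$ and $K\le N\le cp^{-2}K\log K$, there is a $W$ with i.i.d. exchangeable columns for which, after normalisation, $\mathbf\Phi$ is not a local minimum of (1), with probability tending to one as $K\to\infty$.*

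*(b) Fix $p<p_*$, let $K$ be large and let all $w_{kn}=1$. With probability tending to one as $N\to\infty$, none of (1), (2) and deflation returns $\mathbf\Phi$. This holds for the raw data and for the rescalings in Theorems 4.2 and 4.3.*

*(c) For $p<1/3$ there is a $W$ with i.i.d. columns for which the law of $Y$ is unchanged when two atoms are rotated by $45^\circ$ in their plane.*

Regularity also gives a convex refinement step. In the exchangeable case of Theorem 4.2 we obtain (6) with $\eta=p/2$, and all $f(e_k)$ equal some $\mu_0$. Suppose we have a guess $\varphi_k+r$, with $r\perp\varphi_k$ and $\|r\|_2\le p/5$. Let $\psi=\mathbf\Phi(te_k+b)$, with $b_k=0$, satisfy $\langle\psi,\varphi_k+r\rangle=1$. By (4), (6) and (7) below, its cost on the normalised data is at least
$$m_k+\mu_0\|b\|_2\Big(\frac{p}{2\sqrt2}-\frac32\cdot\frac p5\Big),$$
which exceeds $m_k$ unless $b=0$. One linear programme therefore turns the guess into the exact atom.

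## 6. CONCLUSION

For symmetric i.i.d. coefficients, the $\ell^1$ criterion identifies a basis from linearly many raw samples exactly under condition (5). Outside this class the sample size can be arbitrarily large, but a rescaling of the samples brings it back to nearly linear. The same guarantees hold globally, and for deflation, when the proportion of zeros exceeds $\sqrt2-1$.

We have assumed random signs, no noise and a square dictionary. The problems (1), (2) and each deflation step are nonconvex, and we make no claim about the time needed to solve them from an arbitrary starting point. We do not know whether the factor $\log^2(KR)$ in Theorem 4.3 can be removed.

## A. PROOFS

We use Szarek's inequality $\mathbb E|\sum a_j\varepsilon_j|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\varepsilon_j$ [19]. Jensen's inequality in the variables $|\xi_j|$ turns it into $\mathbb E|\langle a,\xi\rangle|\ge\theta\|a\|_2/\sqrt2$. For an admissible $f$ put $\mu_k=f(e_k)=\theta\int v_k\,d\nu$. The triangle inequality gives

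$$f(a)\ge\theta^{-1}\mathbb E|\langle\mu\circ a,\xi\rangle|\ge\|\mu\circ a\|_2/\sqrt2.\tag{7}$$

**Proof:** (Theorem 3.1). Let $A=\mathbf\Psi^{-1}\mathbf\Phi$ have rows $a_i$, so that the cost of $\mathbf\Psi$ is $\sum_iD_0(a_i)$. In (1), with $\mathbf\Phi$ orthonormal, the columns $g_i$ of $A^{-1}$ are unit vectors. Since $\langle a_i,g_i\rangle=1$, we have $\|a_i\|_2\ge1$.

(a) For $A$ near the identity write $a_i=t_i(e_i+b^i)$ with $b^i_i=0$. By (4) and (L) there is $c>0$ with
$$D_0(a_i)\ge\frac{m_i+c\|b^i\|_2}{\sqrt{1+\|b^i\|_2^2}}.$$
This exceeds $m_i$ for small $b^i\neq0$. If all $b^i$ vanish, $A$ is the identity.

Conversely, take $A=I+te_kb^T$ with small $t>0$. The columns of its inverse have norm $1+O(t^2)$. After normalising them, the cost is $\|X\|_1+tD_k(b)+O(t^2)$.

(b) We have $D_0(a)\ge\|m\circ a\|_2$, with equality only on the axes, and all $m_k>0$. For (1),
$$\sum_iD_0(a_i)\ge\sum_i\langle m\circ a_i,g_i\rangle=\operatorname{tr}\big(A\operatorname{diag}(m)A^{-1}\big)=\|X\|_1.$$
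For (2), the arithmetic–geometric mean inequality and Hadamard's inequality give
$$\sum_iD_0(a_i)\ge K\Big(|\det\mathbf\Phi|\prod_km_k\Big)^{1/K}.$$
Both bounds are attained by a diagonal $A$, and equality forces every $a_i$ onto an axis. Finally, among unit vectors supported in a set $I$, the minimum of $D_0$ is $\min_{k\in I}m_k$ and is attained only on axes. The claim on deflation follows by induction. ∎

**Proof:** (Theorem 4.4). Since $\mathbb E|\xi_1+\xi_2|=\theta(1+p)$, the condition $p\ge p_*$ is necessary.

Let $p=p_*$, so that $\theta=2-\sqrt2$, and let $\|a\|_2=1$. We use induction on the number of nonzero entries of $a$. One entry gives equality.

*Case 1: some entry, say $a_1$, has $a_1^2\ge1/2$.* Let $r\le|a_1|$ be the norm of the other entries. Conditioning on $|\xi_1|$ and using the induction hypothesis, we get $\mathbb E|\langle a,\xi\rangle|\ge\theta|a_1|+p_*\theta r$. This is at least $\theta$, because convexity gives

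$$\sqrt{1+t^2}\le1+p_*t\qquad(0\le t\le1).\tag{8}$$

*Case 2: all $a_j^2\le1/2$.* Let $\chi(t)=p+\theta\cos t$ and discard the zero entries of $a$. We have $\prod_j|\chi(a_jt)|\le\sum_ja_j^2|\chi(a_jt)|^{1/a_j^2}$. Hence
$$\mathbb E|\langle a,\xi\rangle|=\frac2\pi\int_0^\infty\frac{1-\prod_j\chi(a_jt)}{t^2}\,dt\ge\sum_ja_j^2\,I(a_j^{-2}),\qquad I(s):=\frac2{\pi\sqrt s}\int_0^\infty\frac{1-|\chi(t)|^s}{t^2}\,dt.$$
Moreover $I(2)=\mathbb E|\xi_1+\xi_2|/\sqrt2=\theta$. It remains to show that $I(s)\ge\theta$ for $s\ge2$.

Fold the integral onto $(0,\pi)$ using $\sum_{l\in\mathbb Z}(t+2\pi l)^{-2}=1/(4\sin^2(t/2))$, and substitute $u=\cot(t/2)$. With $\beta=2\theta-1=3-2\sqrt2$ we have $\chi=(u^2-\beta)/(1+u^2)$, and
$$I(s)=\frac1{\pi\sqrt s}\int_0^\infty(1-|\chi|^s)\,du=\frac{\sqrt s}\pi\int_0^1y^{s-1}g(y)\,dy.$$
Here $g(y)$ is the length of $\{u>0:|\chi|\le y\}$, that is,
$$g(y)=\sqrt{\frac{\beta+y}{1-y}}-\sqrt{\frac{(\beta-y)_+}{1+y}}.$$
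If $g$ is replaced by $g_0(y)=\theta\sqrt{\pi/\log(1/y)}$, the last expression for $I(s)$ equals $\theta$ for every $s$. To compare $g$ with $g_0$, we compare $Q(y)=g(y)^2\log(1/y)$ with $\pi\theta^2=1.078\ldots$

* For $y\le\beta$ we have $g^2\le\frac{\beta+y}{1-y}-\frac{\beta-y}{1+y}\le\frac{2y}{1-\beta}$. So $Q\le\frac{2}{e(1-\beta)}<1$.
* For $y=e^{-x}\ge\beta$ we have $Q=\beta x+(1+\beta)\frac{x}{e^x-1}$. This is convex in $x$, and it tends to $1+\beta=1.171\ldots$ as $x\to0$.

So there is $y_0\in(0,1)$ with $g\le g_0$ on $(0,y_0)$ and $g\ge g_0$ on $(y_0,1)$. For $s\ge2$ it follows that
$$\int_0^1y^{s-1}(g-g_0)\,dy\ge y_0^{s-2}\int_0^1y\,(g-g_0)\,dy=0,$$
where the last equality is $I(2)=\theta$. This completes the case $p=p_*$.

For $p>p_*$ write $\xi=\zeta\circ\xi^*$, where $\xi^*$ has parameter $p_*$ and the $\zeta_j$ are independent Bernoulli variables of mean $\rho=\theta/(1-p_*)$. The case just proved, followed by Jensen's inequality given $\zeta_j=1$, yields
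$$\mathbb E|\langle a,\xi\rangle|\ge(1-p_*)\sum_ja_j^2\,\mathbb E\frac{\zeta_j}{\|a\circ\zeta\|_2}\ge\theta\sum_j\frac{a_j^2}{\sqrt{1-(1-\rho)(1-a_j^2)}}.$$
Both claims follow, since $1-\rho\ge p-p_*$. ∎

**Proof:** (**P1**). The claim on (L) is immediate. For (G), let $\gamma=p-p_*$ and let $a$ have at least two nonzero entries. Choose $k$ maximising $m_k|a_k|$, and assume $a_k>0$. Put $b=a-a_ke_k$ and $r=\|m\circ b\|_2>0$. By (6), $|m_j-\mu_j|\le\eta\mu_j$ for all $j$.

If $r\le m_ka_k$, then (4), (6), (7), Theorem 4.4 and (8) give
$$D_0(a)\ge m_ka_k+\frac{p-\eta}{1+\eta}\,r>m_ka_k+p_*r\ge\|m\circ a\|_2.$$
Otherwise $(m_ja_j)^2\le\frac12\|m\circ a\|_2^2$ for all $j$, and so $(\mu_ja_j)^2\le\frac34\|\mu\circ a\|_2^2$. The second part of Theorem 4.4 then gives
$$D_0(a)\ge\frac{1-\eta}{1+\eta}\Big(1+\frac\gamma8\Big)\|m\circ a\|_2>\|m\circ a\|_2.\qquad∎$$

In our model $h_{kn}$ is determined by $\xi_{kn}$, is 1-Lipschitz and vanishes at $0$. Symmetrisation and the contraction principle [15, Lemma 6.3 and Theorem 4.12] each cost a factor $2$, and give the following standard bound. Adamczak [1] used the same tools to analyse the algorithm of [17].

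**Lemma A.1** *Let the pairs $(\xi^n,z^n)$ be independent, with $z^n\in\mathbb R^K$ bounded, and let $f$ be a norm with dual norm $f^*$. Put*
$$Z_k=\sup_{f(a)\le1}\Big|\sum_n\big(h_{kn}(\langle a,z^n\rangle)-\mathbb Eh_{kn}(\langle a,z^n\rangle)\big)\Big|,\qquad u=\sum_n\varepsilon_nz^n,$$
*where the $\varepsilon_n$ are independent uniform signs. Then $\mathbb EF(Z_k)\le\mathbb EF(4f^*(u))$ for $0\le k\le K$ and every convex increasing $F:[0,\infty)\to[0,\infty)$.*

**Proof:** (**P2** and Theorem 4.2). The difficulty is that the weights depend on the zeros. We write them as a mixture of Gaussian factors,
$$\|x\|_2^{-s}=c_s\int_0^\infty e^{-t\|x\|_2^2}\,t^{s/2-1}\,dt,$$
and use that such a factor preserves independence, as in the Gaussian damping of [2].

Fix $t$ and a column $w$ of $W$. Multiplying the law of $\xi$ by $\prod_je^{-tw_j^2\xi_j^2}$ gives a multiple of a product of symmetric laws with $\mathbb P(\xi_j\ne0)=\theta_j\le\theta$. This product is the law of $\zeta\circ\xi$, for independent Bernoulli variables $\zeta_j$ of mean $\theta_j/\theta$. Now put $v=\beta\,w\circ\zeta$, integrate over $\zeta,w,t$ and sum over $n$. We obtain a measure $\nu$ such that

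$$\sum_n\mathbb E\,h(z^n)=\int\mathbb E\,h(v\circ\xi)\,d\nu(v)\tag{9}$$

for every measurable $h\ge0$ that is positively homogeneous of degree one.

Let $f(a)=\sum_n\mathbb E|\langle a,z^n\rangle|$ and $\lambda_j=\sum_n\mathbb Ez_{jn}^2$. Szarek's inequality and $\|z^n\|_2\le1$ give
$$\sqrt2\,f(a)\ge\sum_n\mathbb E\|a\circ z^n\|_2\ge\sum_j\lambda_j|a_j|.$$
So $f$ is a norm, admissible by (9), and $f^*(u)\le\sqrt2\max_j|u_j|/\lambda_j$.

Let $b_k=0$. The terms of $D_k(b)$ with $\xi_{kn}\ne0$ have mean zero by symmetry. Applying (9) to $h(x)=1_{\{x_k=0\}}|\langle b,x\rangle|$ therefore gives $\mathbb ED_k(b)\ge pf(b)$. Thus (6) holds as soon as all $Z_k\le\eta$.

For $|t|\le1$ we have $\mathbb Ee^{tu_j}=\prod_n\mathbb E\cosh(tz_{jn})\le e^{t^2\lambda_j}$. For $0<\sigma\le1$, Lemma A.1 yields
$$\mathbb E\exp\Big(\frac{\sigma\lambda Z_k}{4\sqrt2}\Big)\le\sum_j\mathbb Ee^{\sigma\lambda|u_j|/\lambda_j}\le2Ke^{\sigma^2\lambda}.$$
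Markov's inequality with $\sigma=\eta/(8\sqrt2)$ and a union bound over $k$ prove **P2**.

For orthonormal $\mathbf\Phi$ we have $\|y^n\|_2=\|x^n\|_2$. Theorem 4.2 follows from **P1** and from **P2** with $s=\beta=1$. In the exchangeable case $\lambda=N(1-p^K)/K\ge N/(2K)$. ∎

**Proof:** (**P3** and Theorem 4.3). By the invariances of the weights and of (L) and (G), we may assume $Y=X$ and $1\le w_{kn}\le R$. The map $\mathbb E\mathcal F$ is also a $(1-\delta)$-contraction. By symmetry of the signs it maps diagonal matrices to diagonal matrices. Its fixed point is therefore $S_0=\Delta^{-2}$, with $\Delta=\operatorname{diag}(d_k)$ positive. Put $z^n=\Delta x^n/\|\Delta x^n\|_2^{1-\delta}$. The fixed point equation reads

$$\sum_n\mathbb E\,z^n(z^n)^T=I.\tag{10}$$

We claim that $d_i\le Rd_j$ for all $i,j$. Otherwise $a:=d_i^2w_{in}^2$ exceeds $b:=d_j^2w_{jn}^2$ for every $n$. Given the squared norm $r$ of the other coordinates of $\Delta x^n$, the mean of $z_{in}^2$ is
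$$\frac{\theta^2a}{(a+b+r)^{1-\delta}}+\frac{\theta p\,a}{(a+r)^{1-\delta}}.$$
The mean of $z_{jn}^2$ is obtained by exchanging $a$ and $b$, and is strictly smaller. This contradicts (10).

Hence the possible nonzero values of $\|\Delta x^n\|_2^2$, over all $n$, differ by a factor of at most $KR^4$. Those of $\|z^n\|_2^2=\|\Delta x^n\|_2^{2\delta}$ differ by a factor of at most $e$. Taking the trace in (10) and using $1-p^K\ge1-1/e$, we get $\|z^n\|_2^2\le5K/N$. So **P2** applies to the magnitudes $\Delta W$, with $\lambda=N/(5K)$.

Next we use the matrix Chernoff bound [20]. If independent positive semidefinite $K\times K$ matrices have norm at most $L$ and their means sum to $I$, then for $0<t\le1$ their sum has all its eigenvalues in $[1-t,1+t]$, except with probability $2Ke^{-t^2/(3L)}$.

Take $t=\delta\eta/2$ and $L=5K/N$. On the good event $Y$ has full rank and $d(\mathcal F(S_0),S_0)\le\delta\eta$. The contraction property then gives $d(S,S_0)\le\eta$. So each Lewis weight is within a factor $e^{\eta/2}$ of $\|\Delta x^n\|_2^{-(1-\delta)}$.

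This change of weights moves each $D_k(a)$, $0\le k\le K$, by at most $\eta D_0(a)$. It therefore turns an $\eta$-regular matrix into a $3\eta$-regular one. Take $\eta=\gamma/120$ and apply **P1**. ∎

**Proof:** (Theorem 4.1, sufficiency). Constants may now depend on $p$ and on the law of $w$, and "w.h.p." means with probability tending to one. For a threshold $\tau$ put
$$w'_{jn}=w_{jn}1_{\{w_{jn}\le\tau\}},\qquad z_{jn}=\xi_{jn}w'_{jn},\qquad\ell_j=\sum_n(w_{jn}-w'_{jn}),$$
and let $f(a)=\sum_n\mathbb E|\langle a,z^n\rangle|$. If $b_k=0$, then $\mathbb Eh_{kn}(\langle b,z^n\rangle)=p\,\mathbb E|\langle b,z^n\rangle|$. Hence $X$ is $\eta$-regular with

$$\eta=\max_kZ_k+\sup_{f(a)\le1}\sum_j|a_j|\ell_j.\tag{11}$$

This remains true if all expectations are taken conditionally on $W$. By **P1** it suffices to make (11) small. Let $q=\lceil\log K\rceil$. By Markov's inequality, w.h.p. $Z_k\le e\|Z_k\|_{L^{2q}}$ for all $k$.

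*Part (ii).* The hypothesis means that $B:=(KN)^{1/\alpha}=o(N)$. Take $\tau=BK^{-1/10}$ and condition on $W$. W.h.p. every row sum of $W'$ is at least $cN$, so that $f(a)\ge cN\|a\|_2$ by (7). Lemma A.1 and Khinchin's inequality give $\|Z_k\|_{L^{2q}}\le C\sqrt q\,\|W'\|_F/N$. This tends to zero in probability, because
$$\mathbb E\|W'\|_F^2\le CKN\tau^{2-\alpha}=CB^2K^{-(2-\alpha)/10}.$$
Since $K(N\tau^{-\alpha})^2\to0$, w.h.p. no row has two entries above $\tau$, and then $\|\ell\|_2\le\|W\|_F$. Truncation at a large multiple of $B$ shows that $\|W\|_F/B$ is bounded in probability. So (11) tends to zero in probability.

*Part (i).* Define even functions, vanishing at zero, by
$$M(s)=s^2V(1/|s|)=\mathbb E\min(s^2w^2,1),\qquad\Gamma(v)=\frac{v^2}{V(1/|v|)}.$$
The function $V$ is nondecreasing, $V(t)/t^2$ is nonincreasing, and $V(1)\le1$. So $\Gamma$ increases on $[0,\infty)$, and for $r\ge1$ and $|s|\le1$,

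$$r^2\Gamma(v)\le\Gamma(rv)\le r^4\Gamma(v),\qquad\Gamma(v)\le\frac{v^2+v^4}{V(1)},\qquad|sv|\le\frac{M(s)}{V(1)}+\Gamma(v).\tag{12}$$

For the last inequality, use $|sv|\le s^2$ if $|v|\le|s|$, and $|sv|\le s^2V(1/|v|)+\Gamma(v)$ otherwise. Since $V(t)=\int_0^t2r\,\mathbb P(w>r)\,dr$, the first half of (5) gives

$$V(rt)-V(t)\le\epsilon(t)\log r\quad(r\ge1),\qquad\text{with }\epsilon\text{ bounded and }\epsilon(t)\to0\text{ as }t\to\infty.\tag{13}$$

The second half says that $H(T):=T^2\,\mathbb E[\Gamma(w/T);\,w\le T]$ is bounded.

Fix $\varepsilon\in(0,1)$, and set $N=\lceil K/\varepsilon^2\rceil$, $T=\varepsilon N$ and $\tau=N^{0.9}$. Then $KN\le T^2$. Below, $K$ is large and the constants do not depend on $\varepsilon$.

*Step 1: the dual norm.* We claim that

$$f^*(u)\le C\varepsilon\Big(1+\sum_j\Gamma(u_j/T)\Big)^{1/2}\quad\text{for all }u\in\mathbb R^K.\tag{14}$$

Scale $a\neq0$ so that $\max\{\|a\|_\infty,\sum_jM(a_j)\}=1$. We have $f(a)\ge cN\,\mathbb E\|a\circ w'\|_2$, where $w'$ is a column of $W'$. If $\|a\|_\infty=1$, this is at least $cN$.

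Otherwise, $\Sigma=\sum_j\min(a_j^2w_j'^2,1)$ has mean in $[1/2,1]$, because $K\mathbb P(w>\tau)\to0$. Also $\mathbb E\Sigma^2\le2$. Hölder's inequality gives $\mathbb E\sqrt\Sigma\ge1/4$, so again $f(a)\ge cN$.

If $\sum_j\Gamma(v_j)\le1$, then $|\langle a,v\rangle|\le C$ by (12). Hence $f^*(v)\le C/N$ for such $v$. Rescaling $u/T$ by means of the first inequality in (12) gives (14).

*Step 2: one coordinate.* Let $u$ be as in Lemma A.1. Its coordinates are i.i.d., because the $z_{jn}$ are independent and symmetric. We claim that $\mathbb E\Gamma(u_1/T)\le CN/T^2$. Write $u_1=u'+u''$, where $u'$ collects the terms with $w_{1n}\le\sqrt N$. Since $\Gamma(a+b)\le16(\Gamma(a)+\Gamma(b))$, we can treat the two parts separately.

With $\sigma^2=NV(\sqrt N)$ we have $\mathbb Eu'^4\le C\sigma^4$. By (12),
$$\mathbb E\Gamma(u'/T)\le\Gamma(\sigma/T)\,\mathbb E\big(1+(u'/\sigma)^4\big)\le C\frac N{T^2}\cdot\frac{V(\sqrt N)}{V\big(\varepsilon\sqrt N/V(\sqrt N)^{1/2}\big)}.$$
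By (13) the last ratio is at most $2$ for large $N$.

The number $J$ of indices with $\sqrt N<w_{1n}\le\tau$ is binomial with mean tending to zero. By (12), $\Gamma(u''/T)$ is at most $J^4$ times the sum of $\Gamma(w_{1n}/T)$ over these indices. So
$$\mathbb E\Gamma(u''/T)\le N\,\mathbb E(1+J)^4\,H(T)/T^2\le CN/T^2,$$
which proves the claim.

*Step 3: the first term of (11).* For independent $U_j\ge0$, Rosenthal's inequality [4, Theorem 15.10] gives
$$\Big\|\sum_jU_j\Big\|_{L^q}\le2\sum_j\mathbb EU_j+Cq\,\|\max_jU_j\|_{L^q}.$$
Take $U_j=\Gamma(u_j/T)$. The first term is bounded by Step 2. Bernstein's inequality gives $\|u_1\|_{L^{4q}}\le C(\sqrt{qNV(\tau)}+q\tau)\le N^{0.95}$. By (12) and $K^{1/q}\le e$, the second term therefore tends to zero. Lemma A.1 and (14) now give $\|Z_k\|_{L^{2q}}\le C\varepsilon$.

*Step 4: the second term of (11).* By the first half of (5), w.h.p. no entry of $W$ exceeds $T$ and no row has two entries above $\tau$. Then
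$$\sum_j\Gamma(\ell_j/T)\le\sum_{j,n}\Gamma(w_{jn}/T)1_{\{w_{jn}\le T\}}.$$
The right side has mean at most $H(T)\le C$. Its variance is at most $CKNT^{-4}\,\mathbb E[w^4;\,w\le T]$, which tends to zero. So it is w.h.p. at most $C+1$. By (14), applied to $\ell$ with arbitrary signs, the second term of (11) is at most $C\varepsilon$.

Thus $X$ is w.h.p. $C\varepsilon$-regular, and it remains to choose $\varepsilon$ small. ∎

**Proof:** (Theorem 4.1, necessity). Condition on the first row of $X$. W.h.p. its support $\Lambda$ has at least $\theta N/2$ elements.

Let $U(t)=\mathbb E\min(w,t)$, and let $t_N>0$ solve $2NU(t_N)=t_N$. Markov's inequality for the truncated variables shows that $N-1$ copies of $w$ have sum below $t_N$ with probability at least $1/2$.

For a row $j\ge2$, consider the event that some $n\in\Lambda$ has $|x_{jn}|>t_N$ and $\sum_{n'\ne n}w_{jn'}<t_N$. It has probability at least $\theta^2N\mathbb P(w>t_N)/4$, and it forces $D_1(e_j)<0$ or $D_1(-e_j)<0$. The rows are independent. By Theorem 3.1, success therefore requires

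$$KN\,\mathbb P(w>t_N)\to0.\tag{15}$$

For $\alpha>1$, $\alpha=1$ and $\alpha<1$ we have $t_N\asymp N$, $N\log N$ and $N^{1/\alpha}$ respectively. This proves the negative statements in (ii).

Now suppose that identification succeeds with $N=\lceil\kappa K\rceil$. Successive values of $N$ have bounded ratio, so (15) and monotonicity give $U'(t)=\mathbb P(w>t)=o(U(t)^2/t^2)$. Integrating, we get $1/U(t)-1/U(\infty)=o(1/t)$. Since $U(t)\le t$, this forces $U(\infty)<\infty$. The first half of (5) follows, and with it (13).

Suppose that $H$ is unbounded. Fix a large constant $B\ge1$ and put $T=BN$. We have $H(T')\ge H(T)/4$ for $T\le T'\le2T$, so $H(BN)\to\infty$ along a sequence of dimensions. For $j\ge2$ put
$$u_j=\sum_{n\in\Lambda}\xi_{1n}x_{jn},\qquad v_j=\min(|u_j|/T,1).$$
Consider the event that exactly one $n\in\Lambda$ has $w_{jn}>\sqrt N$, that $\xi_{jn}\ne0$, and that the rest of $u_j$ does not have the opposite sign to this term. Since $N\mathbb P(w>\sqrt N)\to0$, it yields
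$$\mathbb E\Gamma(v_j)\ge cN\,\mathbb E[\Gamma(w/T);\sqrt N<w\le T]\ge cN\,\frac{H(T)-1}{T^2}.$$
Here we used that the range $w\le\sqrt N$ contributes at most $V(\sqrt N)/V(T/\sqrt N)\le1$ to $H(T)$.

The $\Gamma(v_j)$ are i.i.d. and bounded by $\Gamma(1)$, and the sum of their means tends to infinity. So w.h.p. there is a set $I$ of indices with $v_j>0$ and $1\le\sum_{j\in I}\Gamma(v_j)\le1+\Gamma(1)$. Put $b_j=-\operatorname{sign}(u_j)\,v_j/V(1/v_j)$ for $j\in I$, and $b_j=0$ otherwise. Then $\langle b,u\rangle\le-T$.

By (13), $V(tV(t))\le CV(t)$ for $t\ge1$. Hence $M(b_j)+b_j^2\le C\Gamma(v_j)$. Split each coefficient of a fresh column $x$ at $w_j=1/|b_j|$, and use $\mathbb E[w;\,w>t]\le C/t$. This gives
$$\mathbb E_x|\langle b,x\rangle|\le\Big(\sum_jM(b_j)\Big)^{1/2}+C\sum_jb_j^2\le C_1,$$
with $C_1$ independent of $B$. The columns outside $\Lambda$ are independent of $b$. By Markov's inequality, $D_1(b)\le-BN+2C_1N$ with probability at least $1/2-o(1)$. For $B>2C_1$ this contradicts success. ∎

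**Proof:** (Proposition 5.1). (a) Let each column of $W$ be a uniform random permutation of $(1,\varepsilon,\dots,\varepsilon^{K-1})$. As $\varepsilon\to0$, a nonzero normalised column tends to $\pm e_{J(n)}$, where $J(n)$ is the position of its largest entry. There are finitely many configurations, so it suffices to find some $D_1(e_j)<0$ in this limit.

The $J(n)$ are uniform. W.h.p. they take at least $K/3$ values, and at most $K/10$ values are taken more than $10N/K$ times. So at least $K/5$ indices $j\ne1$ occur $r_j$ times, with $1\le r_j\le10N/K$.

Given $J(n)=j$, the expected number of magnitudes larger than $w_{jn}$ in that column is at most $p/\theta$. Hence $\xi_{1n}=0$ with conditional probability $p'\le pK/(K-1)$. Given all $J(n)$, the $D_1(e_j)$ are independent, and each is a sum of $r_j$ independent signs of mean $p'$.

A nonempty sum of unbiased signs is negative with probability at least $1/4$. A change of measure and the Cauchy–Schwarz inequality give
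$$\mathbb P(D_1(e_j)<0)\ge(1-p'^2)^{r_j}/16\ge K^{-1/2}/16$$
for small $c$. So w.h.p. one of these sums is negative.

(b) In all three cases the weights are, up to a common factor and a relative error vanishing as $N\to\infty$, equal to $\|x^n\|_2^{-s}$ for some $s\in[0,1]$. For Lewis scaling this is **P3**, where $\Delta$ is a multiple of the identity by symmetry.

Let $a_\pm=(e_1\pm e_2)/\sqrt2$, and let $J$ be binomial with parameters $K-2$ and $\theta$. By the law of large numbers, each ratio $D_0(a_\pm)/m_k$ converges to a limit of at most
$$\frac{1+p}{\sqrt2}\cdot\frac{\mathbb E(J+1)^{-s}}{\mathbb E(J+2)^{-s}}.$$
This is below one for large $K$, uniformly in $s$. Rotating the first two atoms by $45^\circ$ thus lowers both the sum and the product of the row norms, which settles (1) and (2). Deflation does not select an atom at its first step.

(c) Let $\rho=2p/\theta<1$ and let $g,g_1,g_2$ be independent standard Gaussian variables. Put $r=2^{-J/2}|g|$, where $J$ is independent of them and $\mathbb P(J=j)=(1-\rho)\rho^j$ for $j\ge0$. Let $(w_1,w_2)$ equal $(r,r)/\sqrt2$ with probability $\rho$, and $(|g_1|,|g_2|)$ otherwise. Let the other magnitudes be $1$.

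Then $w_1$ and $w_2$ both have the law of $r$. The vector $(x_1,x_2)$ lies on a uniformly chosen half-axis with probability $2p\theta$, and on a uniformly chosen half-diagonal with probability $\theta^2\rho=2p\theta$. In both cases its length has the law of $r$. Otherwise it is zero or standard Gaussian. Its law is therefore invariant under rotation by $45^\circ$. ∎
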